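# The cost of reversing an unknown Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution under an unknown Hamiltonian can be undone by running it forwards between fast control pulses, at the price of a slowdown. We determine this slowdown against all quantum protocols and at constant error. Reversing an arbitrary $d$-dimensional Hamiltonian for time $t$ takes total evolution time $\Theta(d^2t)$, even with arbitrarily short queries. As the error vanishes, the ratio of the optimal time to $(d^2-1)t$ tends to one, uniformly in $d$. For local Hamiltonians, we characterize the slowdown for every interaction hypergraph, up to a factor depending only on the locality and the error. It is the Lovász theta number for two-body interactions, and $n^{\lfloor k/2\rfloor}$ for all-to-all $k$-body interactions. In these two cases the lower bound survives even if only a constant fraction of each single-qubit signal must be recovered. Single-qubit pulses attain the bounds for local Hamiltonians, so ancillas and entangling control save at most a constant factor. The proofs use the Fourier conjugate of the Hamiltonian as a matrix-valued clock, whose expected resolvent can only decrease under forward evolution.

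## 1 Introduction

Access to reversed dynamics is a provable resource. Tang and Wright showed that amplitude amplification and estimation need inverse queries [TW25]. Allen, Caro, Chen, Gur and Lowe [ACCGL26], and independently Escudero Gutiérrez, Lee and Zur [ELZ26], established such separations in continuous time, for Hamiltonian property testing. An experimenter who has only forward evolution will want to know what this resource costs to manufacture.

The standard recipe is a pulse sequence. If $\sum_j w_jU_jHU_j^\dagger=-H$ with weights $w_j\ge0$, then rapidly alternating the pulses $U_j$ with forward evolution simulates $e^{iHt}$, with slowdown $\sum_jw_j$. This gives slowdown $d^2-1$ in dimension $d$ [WRJB02a] and $O(n)$ for two-body interactions on $n$ qubits [WRJB02b]. The lower bounds in that literature apply to sequences of this form. Janzing, Wocjan and Beth already noted that other schemes might be cheaper [JWB02]. A general protocol can use ancillas, learn about $H$, exploit higher-order effects, and tolerate some error.

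Lower bounds against general protocols are known for discrete queries, where inverting a unitary takes $\Theta(d^2)$ calls [OYM25, CYZ26]. These bounds do not constrain evolution time, since a protocol can make any number of very short queries. Allen et al. ask for their extension to continuous time, and for the dependence of the cost on the interaction structure and the available controls [ACCGL26, Section 1.3]. We address both questions: *how long must an unknown Hamiltonian run forwards in order to run backwards?*

### 1.1 Main results

**Problem 1.1 (Hamiltonian reversal).** Let $\mathcal F$ be a known family of Hamiltonians, let $t>0$, and let $\varepsilon\in(0,1)$. Given black-box access to $e^{-iHs}$ for $s\ge0$ and an unknown $H\in\mathcal F$, implement a channel $\mathcal R_H$ with
$$\tfrac12\big\|\mathcal R_H-e^{iHt}(\cdot)e^{-iHt}\big\|_\diamond\le\varepsilon .$$

We write $T(\mathcal F,t,\varepsilon)$ for the infimum of the total evolution time of protocols that solve this problem. Ancillas, arbitrary interleaved operations, controlled queries and arbitrarily short queries are all allowed.

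**Arbitrary Hamiltonians.** Let $\mathcal F_d$ be the set of Hamiltonians on $\mathbb C^d$ with $\|H\|\le1$.

**Theorem 1.2.**

*(i) There is a universal constant $C$ such that, for all $d\ge2$, $t>0$ and $\varepsilon\in(0,1)$,*
$$\big(1-C\delta^{1/4}\big)(d^2-1)\,t\ \le\ T(\mathcal F_d,t,\varepsilon)\ \le\ (d^2-1)\,t,\qquad \delta=\frac{\varepsilon}{\min\{1,t\}}.$$

*(ii) For every $\varepsilon<1$ there are $c,t_0,d_0>0$ such that $T(\mathcal F_d,t,\varepsilon)\ge c\,d^2t$ for all $t\ge t_0$ and $d\ge d_0$.*

The upper bound is the pulse sequence of [WRJB02a], which is therefore optimal down to its leading constant at small error. The factor $\min\{1,t\}$ is necessary, because doing nothing has error at most $t$. Part (ii) says that even error $0.99$ does not change the order of the cost.

The proof also covers interacting fermions. Let $\mathcal F^{\rm fer}_{n,k}$ consist of the $k$-body Hamiltonians $\sum_{|S|=|S'|=k}h_{SS'}c_S^\dagger c_{S'}$ on $n$ modes with $|h_{SS'}|\le1$. Here $c_S$ is the ordered product of the annihilation operators in $S$.

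**Corollary 1.3.** *For fixed $k\ge1$ and $\varepsilon<1$, and all sufficiently large $n$ and $t$, we have $T(\mathcal F^{\rm fer}_{n,k},t,\varepsilon)=\Theta(n^kt)$.*

**Local Hamiltonians.** An *interaction structure* is a family $\mathcal K$ of subsets of $[n]$, each of size at most $k$, that is closed under taking subsets and contains a nonempty set. Let $\mathcal F_{\mathcal K}$ consist of the $n$-qubit Hamiltonians $\sum_Ph_PP$ with $|h_P|\le1$, where $P$ ranges over the nonidentity Pauli strings whose support is in $\mathcal K$. Call such a Hamiltonian *Ising* if it involves only products of $\sigma^z$ operators. Writing $\mathbf 1$ for the all-ones string, define
$$\frac1{\nu(\mathcal K)}=\max\Big\{\mu(\mathbf 1)\ :\ \mu\text{ is a distribution on }\{\pm1\}^n\text{ with uniform marginal on every }S\in\mathcal K\Big\}.$$

**Theorem 1.4.** *For every interaction structure $\mathcal K$, $t>0$ and $\varepsilon\in(0,1)$, writing $\nu=\nu(\mathcal K)$,*
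$$(1-\varepsilon)\,\nu t-6\sqrt{3^k\nu t}\ \le\ T(\mathcal F_{\mathcal K},t,\varepsilon)+t\ \le\ 17^k\,\nu t .$$
*The upper bound uses only layers of single-qubit Pauli pulses. For the Ising subfamily, the same lower bound holds and the upper bound improves to $\nu t$.*

For fixed $k$ and $\varepsilon$, a full forward-and-back echo thus takes time $\Theta(\nu t)$ as soon as $\nu t$ exceeds a constant. In the two basic cases, $\nu$ is a familiar quantity.

**Proposition 1.5.** *If $\mathcal K$ consists of all sets of size at most $k$, then $\nu=\Theta_k(n^{\lfloor k/2\rfloor})$. If $\mathcal K$ is generated by the vertices and edges of a graph $G$ with at least one edge, then $\vartheta(\overline G)\le\nu\le\pi\,\vartheta(\overline G)$, where $\vartheta(\overline G)$ is the Lovász number of the complement of $G$.*

**Single-qubit echoes.** Many-body echo experiments usually monitor local observables. Define the echo of qubit $i$ by
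$$\alpha_i(H)=2^{-n}\operatorname{tr}\Big[\sigma_i^x\,\mathcal R_H\big(e^{-iHt}\sigma_i^xe^{iHt}\big)\Big].$$
Perfect reversal gives $\alpha_i=1$. A constant echo is compatible with exponentially small global fidelity, yet at long times it costs as much as full reversal.

**Theorem 1.6.** *Let $\alpha>0$, and consider any protocol with total evolution time $T$.*

*(i) Let $\mathcal K$ consist of all sets of size at most $k$, where $k\ge2$, and let $m=\lfloor k/2\rfloor$. If $\frac1n\sum_i\alpha_i(H)\ge\alpha$ for every Ising $H\in\mathcal F_{\mathcal K}$, then*
$$T+t\ \ge\ \Big(\Big(\frac{\alpha^4}{4k}\Big)^{m}t-2\Big)\,n^m .$$

*(ii) Let $\mathcal K$ be generated by a graph $G$. If $\alpha_i(H)\ge\alpha$ for every $i$ and every Ising $H\in\mathcal F_{\mathcal K}$, then $T+t\ge\frac14\alpha^4\,\vartheta(\overline G)\,t-2n$.*

### 1.2 Proof overview

**A matrix-valued clock.** We draw $H$ from a smooth prior, purify this choice, and take the Fourier transform in all $d^2$ real coordinates of $H$. The conjugate variable is a Hermitian matrix $X$, which we call the clock. Roughly, evolving a vector $v$ for a short time $s$ adds $s\,vv^\dagger$ to $X$. Forward evolution therefore moves the clock upwards in the positive semidefinite order.

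**A monotone resolvent.** We entangle the input with a $d$-dimensional reference system and let the matrix $X$ act on the reference. The key identity, Lemma 2.2, shows that during any forward query the derivative of the expectation of $(bI+X)^{-1}$ is minus a sum of squares. The other operations of the protocol leave this expectation unchanged.

**Where $d^2$ comes from.** On a maximally entangled input, applying $e^{iHt}$ lowers the expectation of $X$ by about $dt$, provided $t\|H\|$ is small. A successful protocol must make up this loss through the $H$-dependent state left in its ancillas. That state is decoupled from the reference, so it contributes only through $\operatorname{tr}(X)/d$, and by at most $(T+t)/d$. Hence $T+t\gtrsim d^2t$. Working with the resolvent makes this comparison robust to constant error. For error close to one, we use a narrow wave packet in energy. Reversal would carry it from the top edge of the spectrum of $X$ to the bottom edge, where the resolvent is large.

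**Commuting interactions.** For Ising Hamiltonians, the distribution of the clock is that of a classical random walk. Each nonnegative polynomial supported on $\mathcal K$ yields affine functions of the clock that never decrease, and linear programming duality provides a polynomial that certifies $\nu$. For single-qubit echoes, we evaluate these functions at the martingale differences of the input string.

### 1.3 Discussion

**Comparison to discrete inversion.** Odake, Yoshida and Murao prove a $d^2$ bound by differentiating an exact protocol [OYM25]. Chen, Yu and Zhang prove $\Omega((1-\varepsilon)d^2)$ for approximate inversion [CYZ26], and the exact query count was recently determined in [CTZCW26]. The last two works use Haar measure and Young diagrams with one box per query, which ties them to discrete time. Specialized to queries of unit length, Theorem 1.2 recovers the order $d^2$ without representation theory, and under the promise that the unitary is near the identity. Its dependence on $\varepsilon$ is weaker than that of [CYZ26]. Exact discrete inversion of structured families is studied in [MLW25, LJHW26].

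**Comparison to Hamiltonian engineering.** For first-order pulse sequences, lower bounds of $d-1$ for arbitrary Hamiltonians and $n-1$ for all-to-all two-body couplings appear in [WRJB02a, JWB02], and spectral bounds for general graphs in [WJB02]. The optimization of pulse sequences by linear programming, semidefinite relaxation and rounding is developed in [FKHK26]. Our upper bounds use ideas of this kind. The main contribution here is the lower bounds against unrestricted protocols.

**Origins of the techniques.** Purifying a random oracle and passing to the Fourier basis is the starting point of the compressed oracle method [Zha19, TW25]. Band-limited priors are used in phase estimation [GDWB20]. Fourier analysis detects the sign of time in the kernel bound of [ACCGL26], one diagonal entry at a time. The closest relative of Lemma 2.2 is in [CTZCW26], where the mean content of a marked Young diagram increases by a sum of squares at each discrete query, and a rational function of the content is used to bound the error. The coupling in Lemma 3.1 is in the spirit of gate-by-gate sampling [BGL22].

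**Open questions.** We have not optimized the dependence on $k$ in Theorem 1.4. We do not know whether Theorem 1.6 extends to every interaction structure.

## 2 Lower bounds for arbitrary Hamiltonians

**Computational model.** After dilating all channels and measurements, a protocol is an isometry $W_H:\mathbb C^d\to\mathbb C^d\otimes\mathcal E$, where $\mathcal E$ has arbitrary finite dimension. The channel $\mathcal R_H$ applies $W_H$ and discards $\mathcal E$. The isometry is a product of fixed isometries and queries $e^{-it_jH\otimes\Pi_j}$, where $t_j\ge0$ and $\Pi_j$ is a projector on the ancillas. The total evolution time is $T=\sum_jt_j$.

In this section we allow more general queries $e^{-i\mathcal A_j(H)}$, where each $\mathcal A_j$ is a completely positive map, and we charge $T=\sum_j\|\mathcal A_j(I)\|$. Ordinary queries correspond to $\mathcal A_j(H)=t_jH\otimes\Pi_j$.

### 2.1 The clock

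Let $B_1,\dots,B_{d^2}$ be a Hilbert–Schmidt orthonormal basis of the Hermitian $d\times d$ matrices, and let $\partial_a$ be the derivative along $B_a$. Every $d\times d$ matrix $Y$ satisfies
$$\sum_aB_aYB_a=\operatorname{tr}(Y)\,I.\tag{1}$$

We represent a joint vector of the workspace $\mathcal H$ and a $d$-dimensional reference as a linear map $\mathbb C^d\to\mathcal H$, with the Hilbert–Schmidt norm. The protocol acts by left multiplication. For a function $\Psi(H)$ whose values are such maps, set
$$\widehat\Psi(X)=(2\pi)^{-d^2/2}\int e^{i\operatorname{tr}(HX)}\Psi(H)\,dH,\qquad \langle\Lambda\rangle_\Psi=\int\operatorname{tr}\big(\widehat\Psi(X)\Lambda(X)\widehat\Psi(X)^\dagger\big)\,dX .$$
Here $H$, $X$ and $\Lambda(X)$ are Hermitian $d\times d$ matrices. A fixed isometry on the workspace does not change $\langle\Lambda\rangle_\Psi$. We write $[\alpha,\beta]$ for the set $\{X:\alpha I\preceq X\preceq\beta I\}$.

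**Lemma 2.1 (Propagation).** *Let $\mathcal A$ be completely positive and let $s=\|\mathcal A(I)\|$. Let $\Psi$ be square integrable with Fourier support in $[\alpha,\beta]$. Then $e^{-i\mathcal A(H)}\Psi$ has Fourier support in $[\alpha,\beta+s]$, and $e^{i\mathcal A(H)}\Psi$ has Fourier support in $[\alpha-s,\beta]$. The same holds for multiplication by a single matrix entry of these unitaries.*

*Proof.* Fix a unit vector $v$ and choose the basis so that $B_1=vv^\dagger$. Write $H=h_1B_1+H'$ with $H'$ orthogonal to $B_1$. The variable conjugate to $h_1$ is $x_1=v^\dagger Xv$.

By the Lie product formula and dominated convergence, $e^{-i\mathcal A(H)}\Psi$ is the $L^2$ limit of
$$\big(e^{-i\mathcal A(H')/m}\,e^{-ih_1\mathcal A(B_1)/m}\big)^m\Psi$$
as $m\to\infty$. The first factor does not depend on $h_1$, so it preserves the support in $x_1$. On each eigenspace of $\mathcal A(B_1)$, the second factor translates $x_1$ by an amount between $0$ and $s/m$, because $0\preceq\mathcal A(B_1)\preceq sI$.

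The limit is therefore supported where $\alpha\le v^\dagger Xv\le\beta+s$. Letting $v$ range over a countable dense set proves the first claim, and the second is symmetric. For a matrix entry, apply these claims to a scalar function times a fixed vector. ∎

Call $\Psi$ *admissible* if $\widehat\Psi$ is smooth and compactly supported. By Duhamel's formula, every derivative of $e^{\pm i\mathcal A(H)}$ is bounded, so these multipliers preserve the Schwartz class. By Lemma 2.1 they also preserve admissibility.

**Lemma 2.2 (Monotonicity).** *Let $\Psi$ be admissible with Fourier support in $[\alpha,\beta]$, let $b>-\alpha$, and put $R(X)=(bI+X)^{-1}$. For every completely positive $\mathcal A$,*
$$\langle R\rangle_{e^{-i\mathcal A(H)}\Psi}\le\langle R\rangle_\Psi .$$

*Proof.* Let $\Psi_s=e^{-is\mathcal A(H)}\Psi$ for $0\le s\le1$. By Lemma 2.1, all $\widehat\Psi_s$ are supported in one compact subset of the open set where $bI+X\succ0$. They satisfy
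$$\partial_s\widehat\Psi_s=-\sum_a\mathcal A(B_a)\,\partial_a\widehat\Psi_s.$$
Integrating by parts and using $\partial_aR=-RB_aR$, we get
$$\frac{d}{ds}\langle R\rangle_{\Psi_s}=\sum_a\int\operatorname{tr}\big(\mathcal A(B_a)\widehat\Psi_s(\partial_aR)\widehat\Psi_s^\dagger\big)\,dX=-\sum_a\int\operatorname{tr}\big(\mathcal A(B_a)\widehat\Psi_sRB_aR\widehat\Psi_s^\dagger\big)\,dX .$$
Write $\mathcal A(B)=\sum_lK_l^\dagger BK_l$ in Kraus form, and let $Y_l=K_l\widehat\Psi_sR$, which is a $d\times d$ matrix. By (1), the last expression equals
$$-\sum_l\int\sum_a\operatorname{tr}\big(B_aY_lB_aY_l^\dagger\big)\,dX=-\sum_l\int|\operatorname{tr}Y_l|^2\,dX\ \le\ 0 .\qquad∎$$

### 2.2 An inequality for every reversal protocol

We test the protocol using a prior and an energy filter.

- The prior has density $\phi(H)^2$, where $\phi$ is real, admissible, and has Fourier support in $[-w,w]$. We write $\mathbb E$ for expectation under the prior.
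- The filter is a real function $r(\lambda)=\int e^{-i\lambda s}\,d\zeta(s)$, where $\zeta$ is a measure of total variation $M$ supported on $|s|\le L$.

If $H$ has eigenvalues $\lambda_1,\dots,\lambda_d$, define
$$N(H)=\frac1d\sum_jr(\lambda_j)^2,\qquad Q(H)=\frac1d\sum_{j,l}r(\lambda_j)r(\lambda_l)\,\frac{\sin\big(t(\lambda_j-\lambda_l)/2\big)}{\lambda_j-\lambda_l}.$$
The quotient is read as $t/2$ when $\lambda_j=\lambda_l$.

**Lemma 2.3 (Reversal inequality).** *Suppose a protocol of cost $T$ solves Problem 1.1 for $\mathcal F_d$. Put $w'=w+3L+t$ and $F=(1-\varepsilon)\,\mathbb E\big[N^2\,\mathbb 1_{\|H\|\le1}\big]$. For every $b>w'$,*
$$F^2\,(b^2-w'^2)\ \le\ \mathbb E[bN-Q]\cdot\Big(\mathbb E\big[N^2\,|bN-Q|\big]+\frac{M^6(T+t+2L)}d\Big).$$

*Proof.* Let $f_\pm=r(H)e^{\pm iHt/2}/\sqrt d$, so that $f_+=e^{iHt}f_-$ and $\|f_\pm\|_2^2=N$. Write $W_H=\sum_eW_{H,e}\otimes|e\rangle$ in an orthonormal basis of $\mathcal E$, and define
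$$g(H)=\sum_e\operatorname{tr}\big(f_+^\dagger W_{H,e}f_-\big)|e\rangle=\sum_e\tfrac1d\operatorname{tr}\big(r(H)^2e^{-iHt}W_{H,e}\big)|e\rangle .$$
When $N>0$, the ratio $\|g\|^2/N^2$ is the fidelity of the protocol on the entangled input $f_-/\sqrt N$. Hence $\|g\|\le N$ always, and $\|g\|^2\ge(1-\varepsilon)N^2$ when $\|H\|\le1$.

*Step 1: comparison of states.* Consider the input, the output, and the correctly reversed part of the output:
$$\Psi_0=\phi f_-,\qquad\Psi_1=\phi\,W_Hf_-,\qquad\Xi=\phi\,f_+\otimes g .$$
All three are admissible, and $\langle\Xi,\Psi_1\rangle=\mathbb E\|g\|^2\ge F$.

By Lemma 2.1, $\Psi_0$ has Fourier support in $[-w',w']$. The Fourier supports of $\Psi_1$ and $\Xi$ lie in $\{X\succeq-w'I\}$. Indeed, the only factors in $\Xi$ that can lower the clock are three copies of $r(H)$ and one of $e^{iHt/2}$.

Apply Cauchy–Schwarz, then Lemma 2.2 to each query, and finally the inequality $\frac1{b+x}\le\frac{b-x}{b^2-w'^2}$ for $|x|\le w'$:
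$$F^2\ \le\ \langle bI+X\rangle_\Xi\,\langle R\rangle_{\Psi_1}\ \le\ \langle bI+X\rangle_\Xi\,\langle R\rangle_{\Psi_0}\ \le\ \frac{\langle bI+X\rangle_\Xi\,\langle bI-X\rangle_{\Psi_0}}{b^2-w'^2}.\tag{2}$$

*Step 2: first moments.* By Plancherel's theorem, and since $\langle X\rangle_\Psi$ is real,
$$\langle X\rangle_\Psi=\int\operatorname{Re}\sum_a\operatorname{tr}\big(\Psi^\dagger(i\partial_a\Psi)B_a\big)\,dH .$$
We expand the derivative by the product rule. The terms in which it falls on $\phi$ are purely imaginary and drop out.

For the terms in which it falls on $f=f_\pm$, let $P_j$ be rank-one eigenprojectors of $H$ and let $f_j$ be the corresponding eigenvalues of $f$. The derivative of a matrix function is [Bha97, Section V.3]
$$\partial_af=\sum_{j,l}\frac{f_j-f_l}{\lambda_j-\lambda_l}P_jB_aP_l,$$
with derivatives in place of quotients at equal eigenvalues. Using (1),
$$\operatorname{Re}\sum_a\operatorname{tr}\big(f^\dagger(i\partial_af)B_a\big)=\operatorname{Re}\sum_{j,l}i\,\overline{f_j}\,\frac{f_j-f_l}{\lambda_j-\lambda_l}=\sum_{j,l}\frac{\operatorname{Im}(\overline{f_j}f_l)}{\lambda_j-\lambda_l}=\mp Q .$$
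In particular, $\langle bI-X\rangle_{\Psi_0}=\mathbb E[bN-Q]$.

For $\Xi$, the derivative can also fall on $g$. This contributes $\mathbb E\operatorname{Re}\langle g,i\partial_Dg\rangle$, where $\partial_D$ is the derivative in the direction $D=f_+^\dagger f_+$. We have $\|D\|\le M^2/d$ and $\|g\|\le M^2$. Duhamel's formula gives $\|\partial_De^{-i\mathcal A(H)}\|\le\|\mathcal A(I)\|\,\|D\|$, and so
$$\|\partial_Dg\|\le\big\|\partial_D\big[(r(H)^2e^{-iHt}\otimes I)W_H\big]\big\|\le M^2(2L+t+T)\,\|D\| .$$
Therefore
$$\langle bI+X\rangle_\Xi\le\mathbb E\big[\|g\|^2(bN-Q)\big]+\frac{M^6(T+t+2L)}{d}.$$
Substituting both moments into (2) and using $\|g\|\le N$ proves the lemma. ∎

### 2.3 Proof of the lower bounds in Theorem 1.2

Let $\Gamma$ be a random Hermitian matrix with density proportional to $e^{-d\operatorname{tr}(\Gamma^2)/2}$. As $d\to\infty$, its empirical spectral distribution converges in probability to the semicircle law on $|\lambda|\le2$, and $\|\Gamma\|\to2$ in probability [AGZ10, Chapter 2]. For every $d$ and every $\kappa\ge9$,
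$$\Pr[\|\Gamma\|>\kappa]\le2\cdot81^de^{-d\kappa^2/8}\le2e^{-\kappa^2/16}.\tag{3}$$
To see this, take a $\frac14$-net of the unit sphere of $\mathbb C^d$ of size at most $9^{2d}$. Then $\|\Gamma\|\le2\max|v^\dagger\Gamma v|$ over the net, and each $v^\dagger\Gamma v$ is a centered Gaussian of variance $1/d$.

**Lemma 2.4 (Band-limited Gaussian prior).** *Let $\gamma>0$ and $0<\kappa<\kappa'$. There is a prior as in Section 2.2 with $w=\kappa'd/(2\gamma)$ whose total variation distance from the law of $\gamma\Gamma$ is at most $\sqrt\xi$, where $\xi=\Pr[\|\Gamma\|>\kappa]$.*

*Proof.* Let $\phi_0$ be the square root of the density of $\gamma\Gamma$. Then $\widehat\phi_0$ is the square root of the density of $\frac d{2\gamma}\Gamma$. Choose a smooth even cutoff $0\le\chi\le1$ that equals $1$ for $\|X\|\le\kappa d/(2\gamma)$ and vanishes for $\|X\|\ge w$. Set $\widehat\phi=\chi\widehat\phi_0/\|\chi\widehat\phi_0\|$.

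This function is real and even, so $\phi$ is real. Since $\chi^2\le\chi$, we have $\langle\phi,\phi_0\rangle^2\ge\int\chi\,\widehat\phi_0^{\,2}\ge1-\xi$. The total variation distance is at most the trace distance between the pure states $\phi$ and $\phi_0$, which is at most $\sqrt\xi$. ∎

*Proof of (i).* If $t<1$, composing the protocol $\lceil1/t\rceil$ times reverses a time at least $1$, with the same slowdown and error at most $2\varepsilon/t$. So assume $t\ge1$. Put $\eta=\varepsilon^{1/4}$. By enlarging $C$, we may assume that $\eta$ is below a small universal constant.

Take $r=1$, so that $L=0$ and $M=N=1$. Apply Lemma 2.4 with
$$\gamma=\eta^{3/4}/t,\qquad\kappa=\eta^{-1/4},\qquad\kappa'=2\kappa.$$
Then $w=dt/\eta$ and $w'\le2dt/\eta$. By (3), the prior satisfies $\|H\|\le\sqrt\eta/t$ except with probability $\xi+\sqrt\xi\le\eta^4$. Hence $F\ge1-2\eta^4$.

We always have $|Q|\le dt/2$. The bound $\frac{\sin x}x\ge1-\frac{x^2}6$ gives $Q\ge\frac{dt}2\big(1-t^2\|H\|^2/6\big)$. Thus $\mathbb EQ\ge(1-\eta)\,dt/2$.

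Choose $b=dt/\eta^3$, so that $w'^2/b^2\le4\eta^4$. Lemma 2.3 and the inequality of arithmetic and geometric means give
$$(1-8\eta^4)\,b^2\le(b-\mathbb EQ)\Big(b-\mathbb EQ+\frac{T+t}d\Big)\le\Big(b-\mathbb EQ+\frac{T+t}{2d}\Big)^2 .$$
Taking square roots and rearranging,
$$T+t\ \ge\ 2d\,\mathbb EQ-16\eta^4db\ \ge\ (1-17\eta)\,d^2t .$$
Since $d^2\le\frac43(d^2-1)$, we conclude that $T\ge(1-23\eta)(d^2-1)t$. ∎

*Proof of (ii).* Put $\eta=(1-\varepsilon)^2/2$. Apply Lemma 2.4 with $\gamma=1/4$, $\kappa=2+\eta/4$ and $\kappa'=2+\eta/2$, so that $w=(4+\eta)d$. As $d\to\infty$, the prior approaches the law of $\Gamma/4$ in total variation. So $\|H\|\le1$ with probability tending to one, and the spectrum of $H$ converges to the semicircle density $\rho$ on $|\lambda|\le\frac12$. The maximum of this density is $\rho(0)=4/\pi$.

Take $r(\lambda)=M\,\frac{\sin L\lambda}{L\lambda}$, with $M$ chosen so that $\int r^2\rho=1$. The function $r^2$ is proportional to a Fejér kernel, so $\pi\int r^2\rho^2\to\pi\rho(0)=4$ as $L\to\infty$. Fix $L$ such that $\pi\int r^2\rho^2>4-\eta$.

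For fixed $t$, the bounded random variables $N$ and $Q/d$ converge in probability to $1$ and to
$$q(t)=\iint r(\lambda)\rho(\lambda)\,r(\lambda')\rho(\lambda')\,\frac{\sin(t(\lambda-\lambda')/2)}{\lambda-\lambda'}\,d\lambda\,d\lambda'=\frac12\int_{-t/2}^{t/2}\Big|\int r(\lambda)\rho(\lambda)e^{is\lambda}d\lambda\Big|^2ds .$$
By Plancherel's theorem, $q(t)$ increases to $\pi\int r^2\rho^2\le4$. Fix $t_0$ with $4-\eta\le q(t_0)\le4$. The numbers $L$, $M$ and $t_0$ depend only on $\varepsilon$.

Consider protocols for time $t_0$ along a sequence $d\to\infty$ on which $T/d^2$ converges to a finite limit $c'$. Apply Lemma 2.3 with $b=(4+2\eta)d$, divide by $d^2$, and pass to the limit:
$$8\eta\,(1-\varepsilon)^2\le3\eta\,\big(3\eta+M^6c'\big).$$
Hence $c'\ge(1-\varepsilon)^2/M^6$. This proves the claim for $t=t_0$ and all sufficiently large $d$.

Finally, let $t\ge t_0$. A protocol for time $t$ with cost $T$, run on the Hamiltonian $(t_0/t)H$, is a protocol for time $t_0$ with cost $Tt_0/t$. The claim for $t$ follows. ∎

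### 2.4 Fermions

*Proof of the lower bound in Corollary 1.3.* Let $d=\binom nk$. The map
$$\mathcal A(h)=\sum_{S,S'}h_{SS'}c_S^\dagger c_{S'}=K^\dagger(h\otimes I)K,\qquad K=\sum_S|S\rangle\otimes c_S,$$
is completely positive, and $\|\mathcal A(I)\|\le d$. If $h\in\mathcal F_d$, then $\mathcal A(h)\in\mathcal F^{\rm fer}_{n,k}$. Moreover, $\mathcal A(h)$ preserves the $k$-particle sector and acts on it as $h$.

Given a protocol for $\mathcal F^{\rm fer}_{n,k}$ with evolution time $T$, encode $\mathbb C^d$ in that sector, run the protocol, and decode. This reverses every $h\in\mathcal F_d$ using generalized queries of total cost at most $dT$. Section 2.3 applies to such queries, so $dT\ge c\,d^2t$. ∎

## 3 Lower bounds for local Hamiltonians

We return to ordinary, possibly controlled, queries. For $y\in[-1,1]^n$, write $y_S=\prod_{i\in S}y_i$, and let $xy$ denote the entrywise product. We identify a function on $\{\pm1\}^n$ with its multilinear extension. Its value at $y$ is its expectation under independent signs with means $y_i$. All sums over $S$ in this section range over the nonempty members of $\mathcal K$.

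### 3.1 A classical clock

Consider the Ising Hamiltonians $H_h=\sum_Sh_S\prod_{i\in S}\sigma_i^z$. Label the computational basis by $x\in\{\pm1\}^n$. Then $H_h|x\rangle=\langle h,v(x)\rangle|x\rangle$, where $v(x)=(x_S)_S$.

We use the prior $\phi^2$, where $\phi(h)=\prod_S\cos(\pi h_S/2)$ if all $|h_S|\le1$, and $\phi(h)=0$ otherwise. We take Fourier transforms in $h$ with the sign convention of Section 2.1, and call the conjugate variable $u$. Under the density $|\widehat\phi|^2$, the coordinates of $u$ are independent and centered. By Plancherel's theorem each has variance $\pi^2/4<4$.

For a protocol with query durations $t_j$, define
$$\Psi_x(h)=\phi(h)\,W_{H_h}e^{-iH_ht}|x\rangle,\qquad P_x(u)=\|\widehat\Psi_x(u)\|^2 .$$
For a polynomial $p(y)=1+\sum_Sp_Sy_S$, define $\ell_y(u)=\sum_Sp_S\,y_S\,u_S$.

**Lemma 3.1 (Coupling).** *There are random variables $\boldsymbol x,\boldsymbol u^0,\boldsymbol u$ with the following properties. The string $\boldsymbol x$ is uniform. The vector $\boldsymbol u^0$ is independent of $\boldsymbol x$ and has density $|\widehat\phi|^2$. Given $\boldsymbol x=x$, the vector $\boldsymbol u$ has density $P_x$. Finally, if $p\ge0$ on $\{\pm1\}^n$, then for all $y\in[-1,1]^n$ simultaneously,*
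$$\ell_y(\boldsymbol u)+T+t\ \ge\ \ell_y(\boldsymbol u^0)+t\,p(\boldsymbol xy).\tag{4}$$

*Proof.* Fix $x$ and follow the density $\|\widehat\Psi(u)\|^2$ through the experiment. It starts as $|\widehat\phi|^2$, and the evolution $e^{-iH_ht}$ translates it by $t\,v(x)$. Fixed isometries leave it unchanged.

The $j$-th query maps $\widehat\Psi(u)$ to $\sum_v\Pi_v\widehat\Psi(u-t_jv)$, where the $\Pi_v$ are orthogonal projectors summing to the identity. Each $v$ is either $v(z)$ for some string $z$, or zero, on the subspace where the query is switched off.

The new density is $\sum_v\|\Pi_v\widehat\Psi(u-t_jv)\|^2$. This is the density of $u+t_jv$ when $u$ has the old density and $v$ is then drawn with probability $\|\Pi_v\widehat\Psi(u)\|^2/\|\widehat\Psi(u)\|^2$. Chaining these steps gives
$$\boldsymbol u=\boldsymbol u^0+t\,v(\boldsymbol x)+\sum_jt_j\boldsymbol v_j .$$
Now $\ell_y$ is linear, and $\ell_y(v(z))=p(zy)-1\ge-1$. This gives (4). ∎

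### 3.2 Proof of the lower bound in Theorem 1.4

The definition of $1/\nu$ is a linear program, with constraints $\mathbb E_\mu x_S=0$ for all nonempty $S\in\mathcal K$. Its dual minimizes the constant term of a polynomial supported on $\mathcal K$ that dominates the indicator of $\mathbf 1$. Rescaling an optimal dual solution gives
$$p=1+\sum_Sp_Sy_S,\qquad p\ge0,\qquad p(\mathbf 1)\ge\nu.$$

Bonami's inequality gives $\|p\|_4\le3^{k/2}\|p\|_2$ [OD14, Chapter 9], and Hölder's inequality gives $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$. Hence $\|p\|_2\le3^k\|p\|_1=3^k$. For each fixed string $y$, it follows that
$$\mathbb E\,\ell_y(\boldsymbol u^0)^2\le\Delta^2,\qquad\Delta=2\cdot3^k .$$
We may assume $\Delta<\nu t$, since otherwise the claimed lower bound is negative. Put $a=\sqrt{\Delta\nu t}$, so that $\Delta<a<\nu t$.

The squared norm of $\mathbb E_x(\langle x|\otimes I)\Psi_x(h)$ is $\phi(h)^2$ times the fidelity of the echo on a maximally entangled state. That fidelity is at least $1-\varepsilon$. By Plancherel's theorem and the triangle inequality,
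$$1-\varepsilon\le\int\Big(\mathbb E_x\sqrt{P_x(u)}\Big)^2du .$$

Let $A_u$ be the set of $y\in\{\pm1\}^n$ with $\ell_y(u)+T+t\ge\nu t-a$, and let $\beta(u)=|A_u|/2^n$. Split the average over $x$ according to whether $x\in A_u$. Applying Cauchy–Schwarz to each part, and then the triangle inequality in $L^2(du)$, we get
$$\sqrt{1-\varepsilon}\le\sqrt{\mathbb E\,\beta(\boldsymbol u)}+\sqrt{\Pr[\boldsymbol x\notin A_{\boldsymbol u}]}.\tag{5}$$

By (4) with $y=\boldsymbol x$, the event $\boldsymbol x\notin A_{\boldsymbol u}$ implies $\ell_{\boldsymbol x}(\boldsymbol u^0)<-a$. By Chebyshev's inequality, its probability is at most $\Delta^2/a^2$.

Next, let $\boldsymbol y$ be an independent uniform string. The variable $\ell_{\boldsymbol y}(\boldsymbol u)+T+t$ has mean $T+t$. By (4), its negative part is at most $|\ell_{\boldsymbol y}(\boldsymbol u^0)|$, so its positive part has mean at most $T+t+\Delta$. Markov's inequality gives
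$$\mathbb E\,\beta(\boldsymbol u)\le\frac{T+t+\Delta}{\nu t-a}.$$

From (5) we have $\mathbb E\,\beta(\boldsymbol u)\ge1-\varepsilon-2\Delta/a$. Combining the two bounds,
$$T+t\ \ge\ (\nu t-a)\Big(1-\varepsilon-\frac{2\Delta}a\Big)-\Delta\ \ge\ (1-\varepsilon)\nu t-4a .$$
Since $4a\le6\sqrt{3^k\nu t}$, this proves the bound. ∎

### 3.3 Single-qubit echoes

Let $\bar\alpha_i$ be the average of $\alpha_i(H_h)$ under the prior.

**Lemma 3.2.** *There is a random vector $\boldsymbol\lambda\in[0,1]^n$ with $\mathbb E\boldsymbol\lambda_i\ge\bar\alpha_i^2/2$ for all $i$, such that every nonnegative $p=1+\sum_Sp_Sy_S$ satisfies*
$$T+t\ \ge\ t\,\mathbb E\,p(\boldsymbol\lambda)-2\sum_S|p_S| .$$

*Proof.* Let $x^{(i)}$ be $x$ with its $i$-th sign flipped. Then $\bar\alpha_i=\mathbb E_x\langle\Psi_x,\sigma_i^x\Psi_{x^{(i)}}\rangle$, where the inner product includes integration over $h$. Plancherel's theorem and Cauchy–Schwarz give
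$$|\bar\alpha_i|\le\mathbb E_x\int\sqrt{P_x(u)P_{x^{(i)}}(u)}\,du=\mathbb E\sqrt{1-\boldsymbol M_i^2},\qquad\boldsymbol M_i=\mathbb E\big[\boldsymbol x_i\mid\boldsymbol u,(\boldsymbol x_j)_{j\ne i}\big].$$
Let $\boldsymbol m_i=\mathbb E[\boldsymbol x_i\mid\boldsymbol u,\boldsymbol x_1,\dots,\boldsymbol x_{i-1}]$. Two applications of Jensen's inequality give $\bar\alpha_i^2\le1-\mathbb E\boldsymbol M_i^2\le1-\mathbb E\boldsymbol m_i^2$. Define
$$\boldsymbol y_i=\frac{\boldsymbol x_i-\boldsymbol m_i}2\in[-1,1],\qquad\boldsymbol\lambda_i=\boldsymbol x_i\boldsymbol y_i=\frac{1-\boldsymbol x_i\boldsymbol m_i}2\in[0,1].$$
Then $\mathbb E\boldsymbol\lambda_i=(1-\mathbb E\boldsymbol m_i^2)/2\ge\bar\alpha_i^2/2$.

Given $\boldsymbol u$, the $\boldsymbol y_i$ are martingale differences. Conditioning on the coordinates before the largest element of $S$ shows that $\mathbb E[\boldsymbol y_S\mid\boldsymbol u]=0$ for every nonempty $S$. Hence $\mathbb E\,\ell_{\boldsymbol y}(\boldsymbol u)=0$. Also,
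$$\mathbb E|\ell_{\boldsymbol y}(\boldsymbol u^0)|\le\sum_S|p_S|\,\mathbb E|\boldsymbol u_S^0|\le2\sum_S|p_S|.$$
Taking expectations in (4) at $y=\boldsymbol y$ proves the lemma. ∎

*Proof of Theorem 1.6.* For (i), take $p(x)=(\sum_ix_i)^{2m}/Z$ on $\{\pm1\}^n$, where $Z=\mathbb E_x(\sum_ix_i)^{2m}$. We have $n^m\le Z\le(2m-1)!!\,n^m\le(kn)^m$. The multilinear coefficients of $p$ are nonnegative and sum to $p(\mathbf 1)\le n^m$.

By Jensen's inequality, the multilinear extension satisfies $p(\lambda)\ge(\sum_i\lambda_i)^{2m}/Z$. Since $\sum_i\bar\alpha_i^2\ge n\alpha^2$, a second application gives
$$\mathbb E\,p(\boldsymbol\lambda)\ge\frac{(n\alpha^2/2)^{2m}}{(kn)^m}=\Big(\frac{\alpha^4}{4k}\Big)^mn^m .$$
Now apply Lemma 3.2.

For (ii), write $\vartheta=\vartheta(\overline G)$. By [Lov79, Theorem 5], there is a real positive semidefinite matrix $\Sigma$ with unit diagonal that vanishes on the nonedges of $G$ and has largest eigenvalue $\vartheta$. Let $e$ be a corresponding unit eigenvector, and take
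$$p(x)=\sum_{i,j}\Sigma_{ij}e_ie_jx_ix_j\qquad\text{on }\{\pm1\}^n.$$
This polynomial is supported on $\mathcal K$, has constant term $1$, and satisfies $\sum_S|p_S|\le(\sum_i|e_i|)^2\le n$. Since $\Sigma\succeq\vartheta\,ee^{\mathsf T}$, we have $p(x)\ge\vartheta\,(\sum_ie_i^2x_i)^2$. Jensen's inequality gives $\mathbb E\,p(\boldsymbol\lambda)\ge\vartheta\alpha^4/4$, and Lemma 3.2 completes the proof. ∎

## 4 Upper bounds

Suppose that unitaries $U_j$ and weights $w_j\ge0$ satisfy
$$\sum_jw_jU_jHU_j^\dagger\in-H+\mathbb RI\qquad\text{for all }H\in\mathcal F.\tag{6}$$
Up to a global phase, $\big(\prod_jU_je^{-iHw_jt/m}U_j^\dagger\big)^m$ converges to $e^{iHt}$ as $m\to\infty$, uniformly over any bounded family. Hence $T(\mathcal F,t,\varepsilon)\le t\sum_jw_j$ for every $\varepsilon>0$.

We also use the following fact [ABI86]. For each $k$, there is a subgroup of $\{\pm1\}^n$ of size $O_k(n^{\lfloor k/2\rfloor})$ whose uniform distribution has uniform marginals on all sets of size at most $k$. We call such a subgroup *$k$-wise uniform*.

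### 4.1 Arbitrary and fermionic Hamiltonians

Summing $UHU^\dagger$ over the $d^2$ Weyl operators gives $d\operatorname{tr}(H)I$. Omitting the identity yields (6) with total weight $d^2-1$ [WRJB02a]. This completes the proof of Theorem 1.2.

A Hamiltonian in $\mathcal F^{\rm fer}_{n,k}$ is a combination of the identity and monomials $\gamma_S$ in $2n$ Majorana operators, with $|S|$ even and at most $2k$. For $x\in\{\pm1\}^{2n}$, conjugation by $\prod_{i:x_i=-1}\gamma_i$ multiplies such a monomial by $x_S$. Summing over the nonidentity elements of a $2k$-wise uniform subgroup gives (6) with total weight $O_k(n^k)$. This completes the proof of Corollary 1.3.

### 4.2 Local Hamiltonians

*Proof of the upper bounds in Theorem 1.4.* Let $\mu$ attain the maximum defining $\nu$, and let $\mu'=\nu\mu-\delta_{\mathbf 1}$. This is a nonnegative measure of mass $\nu-1\ge1$, and
$$\sum_x\mu'(x)\,x_S=-1\qquad\text{for every nonempty }S\in\mathcal K.\tag{7}$$
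For Ising Hamiltonians, apply $\sigma^x$ to the qubits with $x_i=-1$, with weight $\mu'(x)$. This gives (6) with total weight $\nu-1$.

In general, let $\mathcal D_\lambda$ be the single-qubit map that fixes $I$ and multiplies each Pauli matrix by $\lambda$. For $|\lambda|\le1/3$, it is a convex combination of Pauli conjugations. The product $\mathcal D_{\lambda x}=\bigotimes_i\mathcal D_{\lambda x_i}$ multiplies a Pauli string with support $S$ by $\lambda^{|S|}x_S$.

We remove the damping $\lambda^{|S|}$ by extrapolation. Let $\lambda_j=j/(3k)$ for $0\le j\le k$. Lagrange interpolation gives real numbers $c_j$ such that $\sum_jc_j\lambda_j^s=1$ for $1\le s\le k$ and
$$\sum_j|c_j|\le\sum_j\frac{(3k)^k}{j!\,(k-j)!}=\frac{(6k)^k}{k!}\le17^k .$$
Consider the nonnegative combination of Pauli conjugations
$$\sum_{j:\,c_j>0}c_j\sum_x\mu'(x)\,\mathcal D_{\lambda_jx}\ +\ \sum_{j:\,c_j<0}|c_j|\,\mathcal D_{\lambda_j\mathbf 1}.$$
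By (7), it multiplies every Pauli string with nonempty support $S\in\mathcal K$ by $-\sum_jc_j\lambda_j^{|S|}=-1$. Its total weight is at most $17^k(\nu-1)$. ∎

## A Proof of Proposition 1.5

Both estimates follow from classical arguments, which we include for completeness.

**All-to-all interactions.** A $k$-wise uniform subgroup contains $\mathbf 1$, so $\nu=O_k(n^m)$ with $m=\lfloor k/2\rfloor$. Conversely, let $p$ be the polynomial from the proof of Theorem 1.6(i). Every feasible $\mu$ satisfies $1=\mathbb E_\mu p\ge\mu(\mathbf 1)\,p(\mathbf 1)$. Hence $\nu\ge p(\mathbf 1)\ge(n/k)^m$.

**Graphs.** By [KMS98], $\vartheta(\overline G)$ is the least $\theta>1$ for which there are unit vectors $v_i$ with $\langle v_i,v_j\rangle=-1/(\theta-1)$ on every edge of $G$. By (7), the coordinate functions in $L^2\big(\mu'/(\nu-1)\big)$ are such vectors for $\theta=\nu$. So $\vartheta(\overline G)\le\nu$.

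Conversely, take optimal vectors and round them to signs with a random hyperplane [GW95]. The resulting distribution $\omega$ on $\{\pm1\}^n$ has $\mathbb E_\omega x_i=0$ for all $i$. On every edge it has $\mathbb E_\omega x_ix_j=-\beta$, where
$$\beta=\frac2\pi\arcsin\frac1{\vartheta(\overline G)-1}\ \ge\ \frac2{\pi\,(\vartheta(\overline G)-1)}.$$
After normalization, the measure $\delta_{\mathbf 1}+\delta_{-\mathbf 1}+\frac2\beta\,\omega$ has uniform marginals on all vertices and edges. Therefore $\nu\le2+2/\beta\le\pi\,\vartheta(\overline G)$. ∎
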